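# On the prior behind an uncertainty-penalized information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty-penalized Bayesian information criterion (UBIC) and the informational complexity criterion (ICOMP) penalize a candidate equation by a weight $a_N$ times a data-dependent, non-additive complexity. We ask when such a criterion selects the most probable model under one fixed prior, uniformly in the true coefficients. For every monotone complexity, we construct such a prior when $a_N$ is above the Hannan–Quinn threshold and $a_N=o(\log^2N)$. This covers the UBIC, and the ICOMP with $a_N=\log N$. Both bounds are sharp, even when the complexity is just the number of terms.

**Keywords:** Bayesian information criterion · data-driven partial differential equation discovery · non-local priors

## 1 Definitions

Let $y$ hold $N$ samples of the time derivative $u_t$, and let $\Phi$ be a deterministic library with a fixed number $p$ of terms. We assume

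$$y=\Phi\xi+\sqrt v\,z,\qquad z\sim\mathcal N(0,I_N),\qquad G_N=\Phi^\top\Phi/N=G+O(N^{-\gamma}),$$

with $G$ positive definite and $0<\gamma\le 1/2$. The parameter $\theta=(\xi,v)$ ranges over $\Theta=(\mathbb R^p\setminus\{0\})\times\mathcal V$, where $\mathcal V$ is $(0,\infty)$ minus a finite set. A model is a nonempty support $S$, with parameter set $\Theta_S=\{\theta\in\Theta:\operatorname{supp}\xi\subseteq S\}$. Its maximum likelihood estimate is $\hat\theta_S$, and that of the full model is $\hat\theta$. We study the minimizer $\hat S$ of

$$\mathrm{IC}(S)=-2\log\mathcal L(\hat\theta_S)+a_N\hat\kappa_S,\qquad \hat\kappa_S\ge0,$$

under two standing conditions.

- **Weight.** $a_N=A(\log N)$, where $A$ is $C^1$, nondecreasing and unbounded, and $uA'(u)/A(u)\to q<\infty$.
- **Monotone complexity.** There are locally Lipschitz functions $\kappa_S\ge0$ on $\Theta_S$ such that $\hat\kappa_S=\kappa_S(\theta)+O(|\hat\theta-\theta|+N^{-\gamma})$, locally uniformly in $\theta\in\Theta_S$, for $\hat\theta$ near $\theta$. The increments $\Delta_{T,S}(\theta)=\kappa_S(\theta)-\kappa_T(\theta)$ are positive for $T\subsetneq S$ and $\theta\in\Theta_T$.

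The UBIC (Thanasutives et al., 2024) has $a_N=\log N$ and

$$\hat\kappa_S=|S|+\lambda\frac{\mathrm{CV}_S}{\min_T\mathrm{CV}_T},\qquad \mathrm{CV}_S=\frac{\sum_{j\in S}\sqrt{V_{jj}}}{\|\hat\xi_S\|_1},\qquad V=(I+\Phi_S^\top\Phi_S/\hat v_S)^{-1}.$$

Here $\lambda>0$ is fixed and all supports compete. Each $1/(\sqrt N\,\mathrm{CV}_T)$ is locally Lipschitz in $(\hat\theta,G_N,1/N)$; call its value at $(\theta,G,0)$ $c_T(\theta)$. Then

$$\kappa_S=|S|+\lambda\sigma_S\frac{\sqrt v\,\max_Tc_T}{\|\xi\|_1},\qquad \sigma_S=\sum_{j\in S}\sqrt{(G_S^{-1})_{jj}}.$$

The $j$th term of $\sigma_S$ is the reciprocal distance from column $j$ to the span of the other columns of $S$. Hence $\sigma_S$ increases with $S$, and every increment exceeds $1$.

The ICOMP (Bozdogan and Haughton, 1998) takes $\hat\kappa_S$ to be twice the maximal information complexity of the inverse Fisher matrix. This gives

$$\kappa_S=\min_{c>0}\big[\operatorname{tr}(\Sigma_S/c)-\log\det(\Sigma_S/c)-|S|-1\big],\qquad\Sigma_S=\operatorname{diag}(G_S^{-1},2v).$$

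Adding column $j$ to $T$ raises the bracket by $x-1-\log x+x\|G_T^{-1}G_{Tj}\|_2^2\ge0$, where $1/x=c(G_{jj}-G_{jT}G_T^{-1}G_{Tj})$. A zero increment requires $x=1$ at $c=\operatorname{tr}\Sigma_T/(|T|+1)$, which holds for at most one $v$. We remove these finitely many values from $\mathcal V$, and the ICOMP is then monotone too.

A *prior* is a family of almost everywhere positive densities $\pi_S$ on $\Theta_S$, of total mass one, that does not depend on $N$. It may depend on $G$ and need not be continuous or bounded. The posterior probability of $S$ is proportional to $m_S=\int\mathcal L\,\pi_S$. We call a selection rule *Bayesian* if, for some prior and every compact $K\subset\Theta$,

$$\sup_{\theta\in K}P_\theta(\text{the selected model does not maximize }m_S)\to0.$$

Uniformity is essential, because any two consistent rules agree at each fixed $\theta$.

Thanasutives and Fukui (2024) rewrite the UBIC as the BIC of a model padded with redundant columns, and they propose enlarging $a_N$ in the ICOMP. Padding does not by itself supply a prior. Evidence depends only on the prior induced on the original coefficients, and continuous positive densities return the BIC (Schwarz, 1978). So we ask: *for which complexities and weights is the criterion Bayesian?*

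Earlier answers concern special penalties. George and Foster (2000) match a constant penalty per term using hyperparameters that depend on $N$. Dellaportas et al. (2012, Section 4) note that fixed priors in their family give only $\log N$ plus a constant. Densities with a power behavior at zero change the multiple of $\log N$ (Rubin and Sethuraman, 1965; Johnson and Rossell, 2010, 2012). The mixture of Robbins and Siegmund (1970) reaches the iterated-logarithm scale of Hannan and Quinn (1979), as does the switch criterion for two nested models (van der Pas and Grünwald, 2018). To our knowledge, neither a prior for general complexities nor an upper limit on $a_N$ has been given.

**Theorem 1.** *Let $\delta_K$ be the smallest increment on $K$. Suppose that $a_N=o(\log^2N)$ and that, for each compact $K$, $\delta_KA(u)\ge2\log u$ for all large $u$. Then the criterion is Bayesian. Under the prior (1) below, the posterior probability of $\hat S$ is $1-o(1)$ outside an event of probability $O(\ell_N/\sqrt{a_N})=o(1)$, uniformly on compact sets. Here $\ell_N=\log a_N+\sup_{u\le2\log N}A'(u)$.*

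For the UBIC, and for the ICOMP with $a_N=\log N$, this probability is $O(\log\log N/\sqrt{\log N})$.

For the converse, fix $T$ and $\theta\in\Theta_T$. For $S\supseteq T$, let $W_S$ be the $G$-orthogonal complement of $\mathbb R^T$ in $\mathbb R^S$, let $P_S$ be the $G$-orthogonal projection onto $W_S$, and put

$$\varphi_S(x)=\Delta_{T,S}(\theta)-\|P_Sx\|_G^2 .$$

An *unbalanced tie* is a point $x$ at which $\varphi_S$ vanishes for two non-nested models $S_1,S_2\supsetneq T$ with $\Delta_{T,S_1}<\Delta_{T,S_2}$, and is positive for every other $S\supsetneq T$.

**Theorem 2.** *The criterion is not Bayesian in either of these cases:*

1. *some increment satisfies $\Delta_{T,S}(\theta)\limsup_N a_N/\log\log N<2$;*
2. *$a_N$ is not $o(\log^2N)$, and an unbalanced tie exists for some $T$ and $\theta$.*

Section 3 exhibits such ties on open sets of libraries, both for the ICOMP and for $\kappa_S=|S|$. Thus, for $p\ge4$:

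- the penalty $c|S|\log\log N$ is Bayesian exactly when $c\ge2$;
- the penalty $|S|(\log N)^q$, $q>0$, is Bayesian for every $G$ exactly when $q<2$.

## 2 Main proof (Connecting a monotone complexity and a prior)

**The prior.** Regard $A$ as defined on $[u_0,\infty)$, with $u_0$ so large that $A\ge2$ and $A'\le A/2$ there. The function $\tau(u)=(A(u)e^{-u})^{1/2}$ has logarithmic derivative in $[-1/2,-1/4]$. Define $h$ by $h(\tau(u))=A(u)$, with $h$ constant beyond $\tau(u_0)$. Put

$$\nu(dt)=-h'(t)\,dt,\qquad g(t)=\frac1{t\,h(t)^2},\qquad\tau_N=\sqrt{a_N/N}.$$

Let $\theta^t$ be $\theta$ with every coefficient of size at most $t$ set to zero, and let $T(t)$ be its support. Our prior is

$$\pi_S(\theta)=\omega(\theta)\,e^{-E_S(\theta)/2}\prod_{j\in S}g(|\xi_j|),\qquad E_S(\theta)=\int_0^{\|\xi\|_\infty}\big[\kappa_S(\theta^t)-\kappa_{T(t)}(\theta^t)\big]\,\nu(dt).\tag{1}$$

It charges the complexity that thresholding would remove, summed over all thresholds. This level-set formula adapts the extension of a set function due to Lovász (1983), which Bach (2010) used for sparsity penalties.

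Take compact sets $K_0\subset K\subset K^+$, each inside the interior of the next, of the form $\{1/L\le\|\xi\|_\infty\le L,\ v\in J\}$. Such sets are stable under thresholding at $t<\|\xi\|_\infty$. Put $\delta=\delta_{K^+}$ and $g_\delta=ge^{-\delta h/2}$. The substitution $t=\tau(u)$ gives, for fixed $\varepsilon>0$ and large $N$,

$$\int t\,\nu(dt)<\infty,\qquad \nu(dt)\le4\ell_N\frac{dt}t\quad(t\ge\varepsilon\tau_N),\qquad\int_0^1g_\delta<\infty.\tag{2}$$

The last bound follows from $\int^\infty du/(u\log^2u)<\infty$.

On $K^+$, the bracket in (1) is at least $\delta\,\#\{j\in S:|\xi_j|\le t\}$. Hence $E_S\ge\delta\sum_{j\in S}h(|\xi_j|)-C$, and (1) without $\omega$ is locally integrable. We choose a positive continuous $\omega$ that makes the total mass one.

Write $a,\tau,\ell$ for $a_N,\tau_N,\ell_N$, and $|\cdot|$ for the maximum norm. Since $A'=O(A/u)$ and $A=o(u^2)$, we have $\ell=o(\sqrt a)$.

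Steps 1–4 are deterministic and uniform over $\hat\theta\in K$. We divide $m_S$ by $\mathcal L(\hat\theta)$, so that $m_S=\int e^{-Q/2}\pi_S$, where

$$Q(\theta)=N\Big[\frac{\|\xi-\hat\xi\|_{G_N}^2}v+\frac{\hat v}v-1-\log\frac{\hat v}v\Big]\ge cN\min(|\theta-\hat\theta|^2,1).$$

Near $\hat\theta$ we have $|\nabla Q|\le CN|\theta-\hat\theta|$. On $\Theta_S$, the difference $Q-Q(\hat\theta_S)$ is given by the same formula with $\hat\theta_S$ in place of $\hat\theta$. The criterion minimizes $I(S)=Q(\hat\theta_S)+a\hat\kappa_S$.

**Step 1: competitive models.** Call $S$ competitive if $I(S)\le I(\hat S)+\delta a/2$. Thresholding $\hat\theta$ at $\tau$ shows that $I(\hat S)\le Ca$. For some fixed $\varepsilon_0>0$, every competitive $S$ satisfies

$$|\hat\theta_S-\hat\theta|\le C\tau,\qquad\min_{j\in S}|\hat\xi_{S,j}|\ge2\varepsilon_0\tau.\tag{3}$$

The first bound follows from $Q(\hat\theta_S)\le Ca$. If the second failed, deleting the small coefficient would raise $Q$ by at most $C\varepsilon_0^2a$ and lower the penalty by at least $\delta a-o(1)$. For small $\varepsilon_0$, the resulting model would beat $\hat S$.

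**Step 2: the regular region.** Fix $t_1>0$ smaller than $\|\xi\|_\infty$ throughout $K^+$, and put

$$\Psi(\theta)=\int_\tau^{t_1}\kappa_{T(t)}(\theta^t)\,\nu(dt)\ge0 .$$

This function does not depend on $S$. Split (1) at $\tau$, and use $|\kappa_S(\theta^t)-\kappa_S(\theta)|\le Ct$ together with (2). On $K^+\cap\Theta_S$ we obtain

$$E_S=a\kappa_S-\Psi+E_S^-+O(1),\qquad \delta\sum_{j\in S}(h(|\xi_j|)-a)_+\le E_S^-\le C\sum_{j\in S}(h(|\xi_j|)-a)_+ .\tag{4}$$

The supports of $\theta^t$ and $\hat\theta^t$ differ only when $t$ lies between some $|\xi_j|$ and $|\hat\xi_j|$. By (2), therefore,

$$|\Psi(\theta)-\Psi(\hat\theta)|\le C(1+\ell|\theta-\hat\theta|/\tau)\qquad\text{for }|\theta-\hat\theta|\le2N^{-1/3}.\tag{5}$$

For constants $M$ and $\varepsilon$, define

$$R_S=\{\theta\in\Theta_S:|\theta-\hat\theta|\le M\tau,\ \min_{j\in S}|\xi_j|>\varepsilon\tau\},\qquad\Omega=\tau e^{\Psi(\hat\theta)/2}\prod_{j=1}^p\frac{\tau}{\max(|\hat\xi_j|,\tau)}\ge N^{-C}.$$

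On $R_S$ we have $E_S^-=O(\ell)$, and $1\le h(|\xi_j|)\le Ca$ for $j\in S$. Moreover $|\xi_j|\asymp\max(|\hat\xi_j|,\tau)$ for $j\in S$, and $|\hat\xi_j|\le M\tau$ for $j\notin S$. Since $\tau\sqrt N=\sqrt a$, it follows that

$$\pi_S=\Omega N^{(|S|+1)/2}e^{-a\hat\kappa_S/2+O(\ell)}\quad\text{on }R_S .$$

Gaussian integration about $\hat\theta_S$ now gives

$$\int_{R_S}e^{-Q/2}\pi_S\le\Omega e^{-I(S)/2+C\ell},\qquad m_{\hat S}\ge\Omega e^{-I(\hat S)/2-C\ell}\ge\Omega e^{-C_0a}.\tag{6}$$

The lower bound uses (3), with $\varepsilon=\varepsilon_0$ and one fixed large $M$. So $C_0$ does not depend on the choices of $M$ and $\varepsilon$ made next.

**Step 3: distant parameters.** Let $k\ge1$ and $k\tau\le2N^{-1/3}$. We claim that

$$\int_{|\xi_j-\hat\xi_j|\le k\tau}g(|\xi_j|)\,e^{-\delta(h(|\xi_j|)-a)_+/2}\,d\xi_j\le Ck^2e^{\delta a/2}\frac{\tau}{\max(|\hat\xi_j|,\tau)}.$$

If $|\hat\xi_j|\ge2k\tau$, this follows from $g\le2/|\hat\xi_j|$. Otherwise, use $\int_0^1g_\delta<\infty$ below $\tau$ and $g(t)\le1/t$ above it. For $j\notin S$, we have $|\hat\xi_j|\le k\tau$ whenever $\Theta_S$ comes within $k\tau$ of $\hat\theta$.

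With (4) and (5), the prior mass within $k\tau$ of $\hat\theta$ is thus at most $\Omega e^{Cak}$. The region $|\theta-\hat\theta|>M\tau$ contributes at most

$$\Omega\sum_{k>M}e^{Cak-ca(k-1)^2}+e^{-cN^{1/3}}.$$

We fix $M$ so large that this is $o(m_{\hat S})$.

**Step 4: small coefficients.** Suppose that $|\theta-\hat\theta|\le M\tau$ and that $Z=\{j\in S:|\xi_j|\le\varepsilon\tau\}$ is nonempty. Put $T=S\setminus Z$, which is also nonempty, and $\theta'=\theta^{\varepsilon\tau}\in\Theta_T$. Comparing the integrands in (1) gives $E_S(\theta)\ge E_T(\theta')+\delta\sum_{j\in Z}h(|\xi_j|)-C$. With the gradient bound on $Q$,

$$e^{-Q(\theta)/2}\pi_S(\theta)\le Ce^{-Q(\theta')/2}\pi_T(\theta')\prod_{j\in Z}e^{CMa|\xi_j|/\tau}g_\delta(|\xi_j|).$$

Splitting at $\tau/a$, we find

$$\int_0^{\varepsilon\tau}e^{CMat/\tau}g_\delta(t)\,dt\le e^{CM}\int_0^{\tau/a}g_\delta+e^{(CM\varepsilon-\delta/2)a}\log a .$$

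This tends to zero for small fixed $\varepsilon$, so the region contributes $o(m_T)$.

Steps 3 and 4 show that the regions $R_S$ together carry posterior mass $1-o(1)$. By (6), there is a constant $C_1$ such that $\hat S$ has posterior probability $1-o(1)$ unless some other model has $I(S)\le I(\hat S)+C_1\ell$.

**Step 5: near ties are unlikely.** Now let $\theta\in K_0$ be the true parameter. Let $H_S$ be the projection onto the columns in $S$, and $H$ the projection onto all columns. Outside an event of probability $O(1/a)$,

$$\|Hz\|_2^2\le4\log a,\qquad|\hat v-v|\le N^{-1/3},$$

and in particular $\hat\theta\in K$. In a near tie, two distinct models $S,S'$ are competitive. By (3),

$$\|(H_S-H_{S'})y\|_2^2=N\|\hat\xi_S-\hat\xi_{S'}\|_{G_N}^2\ge ca.$$

So the deterministic vector $f=(H_S-H_{S'})\Phi\xi$ has $\|f\|_2\ge c'\sqrt a$.

Also, $a\hat\kappa_S$ is within $o(1)$ of the deterministic value of $a\kappa_S$ at $\theta$ with the coefficients outside $S$ deleted. The same holds for $S'$. Expanding $N\log(\hat v_{S'}/\hat v_S)=y^\top(H_S-H_{S'})y/v+o(1)$ gives

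$$I(S')-I(S)=\text{a deterministic number}+2f^\top z/\sqrt v+O(\log a).$$

A near tie therefore places a Gaussian variable of standard deviation at least $c\sqrt a$ in a fixed interval of length $O(\ell)$. This has probability $O(\ell/\sqrt a)$. Summing over pairs proves Theorem 1. ∎

## 3 Necessity of the two bounds on the penalty weight

Suppose that a rule is Bayesian for some prior, and let $\Pi_S$ be the measure with density $\pi_S$. We show that the threshold at which the rule enlarges a model determines the prior mass near that model. Below the lower bound on $a_N$, this mass is infinite. Beyond the upper bound, it gives Bayes factors that contradict the rule.

**Local coordinates.** Fix $T$ and put $d=|T|+1$. For $S\supseteq T$, write points of $\Theta_S$ as $\eta+b$, with $\eta\in\mathbb R^T\times\mathbb R$ and $b\in W_S$. For $S\supsetneq T$, let $f_{S,k}$ be the density of $\eta$ under $\Pi_S$ restricted to $\|b\|_G\le1/k$.

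Almost every $\theta^*\in\Theta_T$ is *typical*, meaning that:

- it has support exactly $T$;
- it is a Lebesgue point of $\pi_T$ and of every $f_{S,k}$;
- $\pi_T(\theta^*)>0$, and $f_{S,k}(\theta^*)\to0$ as $k\to\infty$.

Take a typical $\theta^*$ as the origin, and use the Fisher norm $\|(\xi,v)\|^2=\xi^\top G\xi/v^*+v^2/(2v^{*2})$. Use this norm in $\varphi_S$ too, which only rescales $x$. Write $\hat\theta=\hat\eta+\hat b$ orthogonally, and call $\hat\theta$ *local* if $\|\hat\theta\|\le(\log N)^{O(1)}/\sqrt N$.

For local $\hat\theta$, we have $Q(\theta)=N\|\theta-\hat\theta\|^2+o(1)$ on the ball of radius $N^{\gamma/4-1/2}$. Outside it, both $Q$ and $N\|\theta-\hat\theta\|^2$ exceed $cN^{\gamma/2}$. Models not containing $T$ lose by order $N$, while for $S\supseteq T$,

$$\mathrm{IC}(S)-\mathrm{IC}(T)=a_N\varphi_S(\hat b/\tau_N)+o(1).\tag{7}$$

Up to a factor common to these models, $m_S=(1+o(1))B_S+o(1)$, where

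$$B_S=N^{d/2}\int\exp\Big(-\frac N2\|\eta-\hat\eta\|^2+N\langle\hat b,b\rangle-\frac N2\|b\|^2\Big)\,d\Pi_S.$$

Gaussian averages of an integrable function converge at a Lebesgue point, even if their centers move by $O(N^{-1/2})$. Also, $\Pi_T$ gives mass $O(\rho^d)$ to the ball of radius $\rho$ about $\theta^*$. So $B_T\le(\log N)^{O(1)}$ for local $\hat\theta$. If $\hat\eta=O(N^{-1/2})$, then $B_T$ has a positive limit, and

$$N^{d/2}\int_{\|b\|\le s_N}e^{-N\|\eta-\hat\eta\|^2/2}\,d\Pi_S\to0\qquad\text{whenever }S\supsetneq T\text{ and }s_N\to0.\tag{8}$$

**Test points.** For fixed $\zeta>0$, the probability $P_\theta(\|\hat\theta-\theta\|\le\zeta/\sqrt N)$ is bounded below uniformly for $\theta$ near $\theta^*$. Since the rule is Bayesian, there is a sequence $\zeta_N\to0$ with the following property. Every ball of radius $\zeta_N/\sqrt N$ near $\theta^*$ contains a value of $\hat\theta$ at which the selected model maximizes the evidence. We may enlarge $\zeta_N$ so that $\zeta_N\sqrt{a_N}\to\infty$.

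Let $e\in W_S$ be a unit vector. Say that the rule has *threshold $\Delta$ for $S$ in direction $e$* if the following holds for some $x^0$ with $P_Sx^0=\sqrt\Delta\,e$. For large $N$ and local $\hat\theta$ with $\hat b/\tau_N$ in a fixed neighborhood of $x^0$, the rule selects $S$ when $N\|P_S\hat b\|^2\ge\Delta a_N+1$, and selects $T$ when $N\|P_S\hat b\|^2\le\Delta a_N-1$.

In that case put $t_N=\sqrt\Delta\,\tau_N$, and fix a small angle $\alpha>0$. Take any local $\eta$ and any unit vector $e'\in W_S$ within angle $\alpha$ of $e$. Center test balls at

$$\eta+\tau_N\big(x^0+\sqrt\Delta(e'-e)\big)\pm2\zeta_Ne'/\sqrt N .$$

They contain estimates $\hat\theta^\pm$ such that

$$\hat\eta^\pm=\eta+o(N^{-1/2}),\quad P_S\hat b^\pm=t_Ne'+o(N^{-1/2}),\quad m_S\ge m_T\text{ at }\hat\theta^+,\quad m_S\le m_T\text{ at }\hat\theta^-.\tag{9}$$

**Proof of Theorem 2(1).** The hypothesis holds on an open subset of $\Theta_T$. For $j\notin T$, let $J_N=\{1/\log N<\sqrt N|\xi_j|<\log N\}$ and, in the original coordinates,

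$$F_N(\theta^*)=N^{d/2}\int_{J_N}(1+\sqrt N|\eta-\theta^*|)^{-d-1}\,d\Pi_{T\cup\{j\}}.$$

Integrating over $\theta^*$ gives at most $C\,\Pi_{T\cup\{j\}}(J_N)$. Along $N_k=\lceil\exp(k\log^2k)\rceil$, the sets $J_{N_k}$ are eventually disjoint. We can therefore choose a typical $\theta^*$ in the open set with $\sum_kF_{N_k}(\theta^*)<\infty$ for every $j$.

Let $S=T\cup\{j\}$ have the smallest increment $\Delta$ at $\theta^*$, and let the unit vector $e$ span $W_S$. At $x^0=\sqrt\Delta\,e$, every other $S'\supsetneq T$ has $\varphi_{S'}>0$. Indeed, $S'$ has a larger increment if it contains $j$, and a shorter projection if it does not. By (7), the rule has threshold $\Delta$ in direction $e$. Then (9), with $\eta=0$, gives $B_S\ge c$ at $\hat\theta^+$.

The region $\sqrt N|\xi_j|\le1/\log N$ contributes $o(1)$ to $B_S$, by (8). The region $\sqrt N|\xi_j|\ge\log N$ contributes at most $N^{d/2}e^{-c\log^2N}$. On $J_N$, for some fixed $\varepsilon>0$,

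$$N\langle\hat b,b\rangle-N\|b\|^2/2\le(1+o(1))\Delta a_N/2\le(1-\varepsilon)\log\log N.$$

Hence $F_N(\theta^*)\ge c(\log N)^{-(1-\varepsilon)}$ for all large $N$. This is not summable along $N_k$, a contradiction. ∎

The upper bound on $a_N$ rests on a Tauberian statement. Its proof follows the exposed-point argument of large deviation theory, carried to second order.

**Lemma (the threshold determines the Bayes factor).** *Let $a_N\ge c\log N$, and put $r=\sqrt{a_N}+A'(\log N)$. Suppose a Bayesian rule has threshold $\Delta$ for $S$ in direction $e$. If $\hat\eta=O(N^{-1/2})$ and $P_S\hat b=s\tau_Ne+O(N^{-1/2})$ for a fixed $s>\sqrt\Delta$, then*

$$2\log B_S=N\|P_S\hat b\|^2-\Delta a_N+\Delta A'(\log N)\log(s^2/\Delta)+o(r).\tag{10}$$

*Proof.* Here $q\ge1$ and $A'\sim qA/u$. So $A$ and $A'$ change by factors $1+o(1)$ between sample sizes with equivalent logarithms. Also $\log\log N=o(r)$ and $r=O(a_N)$.

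Choose an integer $n$ with $t_n=s\tau_N(1+O(1/N))$. Then $n/N\to\Delta/s^2<1$, and

$$a_N-a_n=A'(\log N)\log(s^2/\Delta)+o(r).$$

Put $\bar\theta=\hat\eta+P_S\hat b=t_ne+O(N^{-1/2})$. Completing the square reduces (10) to

$$N^{d/2}\int e^{-N\|\theta-\bar\theta\|^2/2}\,d\Pi_S=e^{-\Delta a_n/2+o(r)}.\tag{11}$$

*Upper bound.* Apply (9) at sample size $n$, with $\eta=0$ and $e'=e$. At $\hat\theta^-$ we have $B_S=O(1)$. With $\bar\theta^-=\hat\eta^-+P_S\hat b^-$, this says

$$n^{d/2}\int e^{-n\|\theta-\bar\theta^-\|^2/2}\,d\Pi_S\le e^{-\Delta a_n/2+o(r)}.$$

Since $\lim N/n>1$ and $\bar\theta-\bar\theta^-=O(N^{-1/2})$, we have $N\|\theta-\bar\theta\|^2\ge n\|\theta-\bar\theta^-\|^2-C$ for all $\theta$. The upper bound in (11) follows.

*Lower bound.* At the corresponding $\hat\theta^+$, still at sample size $n$, we have $B_S\ge c$. For large fixed $M$, the region $\|\theta\|>Mt_n$ contributes $o(1)$, because $a_n\ge c\log n$. Inside that radius, the region where $\|b\|\le t_n/a_n$ or $\langle b,e\rangle\le0$ has $n\langle\hat b^+,b\rangle-n\|b\|^2/2\le C$. By (8), it also contributes $o(1)$.

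Cover the remaining region by $(\log n)^{O(1)}$ balls of radius $1/(a_n^2\sqrt n)$ with centers in that region. One ball $D$, with center $\eta+b$, contributes at least $(\log n)^{-O(1)}$. Writing $n^{d/2}\Pi_S(D)=e^{-\mu/2}$, we get

$$\mu+n\|\eta\|^2+n\|b-t_ne\|^2\le\Delta a_n+o(r).\tag{12}$$

We locate $D$ by testing at a second sample size. Let $\vartheta\le\pi/2$ be the angle between $b$ and $e$. Choose a unit vector $e'$ within angle $\alpha$ of $e$ that makes angle $(\vartheta-\alpha)_+$ with $b$. Put $\chi=\cos((\vartheta-\alpha)_+)\ge\sin\alpha$, and choose an integer $n'$ with $t_{n'}=(1+O(1/n))\|b\|/\chi$. Then $cn\le n'\le2a_n^2n$, so $a_{n'}\sim a_n$ and $D$ has radius $o(1/\sqrt{n'})$.

Apply (9) at size $n'$ with this $\eta$ and $e'$. At $\hat\theta^-$ we have $B_S\le(\log n)^{O(1)}$. On $D$, the exponent in $B_S$ equals

$$n't_{n'}\chi\|b\|-n'\|b\|^2/2+o(r)=\chi^2\Delta a_{n'}/2+o(r).$$

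Thus $\mu\ge\chi^2\Delta a_{n'}-o(r)$, and (12) yields

$$n\|\eta\|^2+n\|b-t_ne\|^2\le\Delta(a_n-\chi^2a_{n'})+o(r).\tag{13}$$

The left side is at least $\Delta a_n\sin^2\vartheta$. Hence $\cos^2\vartheta\ge\chi^2-o(1)$, which forces $\vartheta\to0$, so eventually $\chi=1$. The right side of (13) is now $o(a_n)$. It follows that $\|b\|/t_n\to1$, then that $n'/n\to1$, and then that $a_n-a_{n'}=o(r)$.

A second use of (13) shows that $N\|\theta-\bar\theta\|^2=o(r)$ on $D$. By (12), $\mu\le\Delta a_n+o(r)$. Integrating over $D$ gives the lower bound in (11). ∎

**Proof of Theorem 2(2).** Let $x$ be the tie, which we may take orthogonal to $\mathbb R^T$. Write $P_i,\Delta_i,\varphi_i$ for the quantities attached to $S_i$.

First, $P_1x\notin W_{S_2}$. Otherwise $P_1x\in W_{S_1\cap S_2}$, and monotonicity would give $\varphi_{S_1\cap S_2}(x)<0$. Likewise $P_2x\notin W_{S_1}$. So $P_1x$ and $P_2x$ are linearly independent. By the implicit function theorem, the tie persists under small changes of $\theta$ and $G$. In particular, we may assume that it occurs at a typical $\theta^*$.

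Moving $x$ slightly in the direction $-(I-P_1)P_2x$ leaves $P_1x$ unchanged and makes $\varphi_2$ positive. By (7), the rule has threshold $\Delta_1$ for $S_1$ in every direction near that of $P_1x$. The same holds with the indices exchanged.

For small $w>0$, choose $x^\circ$ near $x$ with $\|P_ix^\circ\|^2=\Delta_i+w$ for both $i$. There $\varphi_1=\varphi_2=-w$, and every other $\varphi_S$ is nonnegative. Shift $\tau_Nx^\circ$ by $C\zeta_N/\sqrt N$ in a direction that decreases $\varphi_1-\varphi_2$, with $C$ large. The criterion selects $S_1$ throughout the test ball centered there. That ball therefore contains an estimate with

$$m_{S_1}\ge m_{S_2},\qquad N\|P_i\hat b\|^2=(\Delta_i+w)a_N+o(\sqrt{a_N}).$$

Since $a_N$ is not $o(\log^2N)$, we have $q\ge2$, and the lemma applies. It gives

$$2\log\frac{m_{S_2}}{m_{S_1}}=A'(\log N)\Big[\Delta_2\log\Big(1+\frac w{\Delta_2}\Big)-\Delta_1\log\Big(1+\frac w{\Delta_1}\Big)\Big]+o(r).$$

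The bracket is positive, because $\Delta\log(1+w/\Delta)$ is strictly increasing in $\Delta$. Along a subsequence with $a_N\ge c\log^2N$, we have $A'(\log N)\sim qa_N/\log N\ge c'\sqrt{a_N}$, so $r=O(A'(\log N))$. Hence $m_{S_2}/m_{S_1}\to\infty$ along that subsequence, a contradiction. ∎

**Libraries with unbalanced ties.** For $\kappa_S=|S|$, take $T=\{1\}$ with column 1 orthogonal to the rest. Give columns 2, 3 and 4 the Gram matrix of $(1,1,0)$, $(1,0,2)$ and $(-1,0,2)$, and take $x=(\sqrt2,0,0)$ in that space.

| Terms added to $T$ | $\{2\}$ | $\{3\}$ or $\{4\}$ | $\{2,3\}$ or $\{2,4\}$ | $\{3,4\}$ | $\{2,3,4\}$ |
|---|---|---|---|---|---|
| Increment | $1$ | $1$ | $2$ | $2$ | $3$ |
| Squared projection | $1$ | $2/5$ | $10/9$ | $2$ | $2$ |

This is an unbalanced tie, and adding orthogonal columns preserves it.

For the ICOMP, take $G=\operatorname{diag}(1,2,2/3)$ and $T=\{1\}$. At $v=1/2$, the increments for adding column 2, column 3 and both are $\log(125/108)$, $\log(343/324)$ and $\log(4/3)$. The first two are unequal, and their sum is less than the third. So an unbalanced tie exists for all $v\in\mathcal V$ near $1/2$. As shown above, both examples persist for nearby $G$.

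**Two consequences for the UBIC.** First, its prior cannot also serve the BIC. Let the unit vector $e$ span $W_{T\cup\{j\}}$, and take $s^2$ strictly between $1$ and the smallest UBIC increment. Under $\theta^*+s\tau_Ne$, equation (7) shows that, with probability tending to one, the UBIC selects $T$ and the BIC does not.

Second, it matters that all supports compete. Thanasutives et al. (2024) keep only the best-fitting support of each size before applying the UBIC. *This screened rule need not be Bayesian.* To see this, take $G=\operatorname{diag}(1,4,1)$ and $T=\{1\}$. The increments for columns 2 and 3 are $\Delta=1+\lambda/2$ and $\Delta'=1+\lambda$, and the increment for both is $\Delta+\Delta'$.

Use orthonormal coordinates $(x_2,x_3)$. The screened rule has threshold $\Delta$ for $\{1,2\}$ at $(\sqrt\Delta,0)$. Now consider points near $x_2^2=\Delta+w$, $x_3^2=\Delta+2w$, where $0<3w<\lambda/2$. There the rule discards $\{1,2\}$ and selects $T$. If it were Bayesian, (10) would give $m_{\{1,2\}}/m_T\to\infty$ at the test points there, a contradiction.

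These results assume a fixed library, a correct Gaussian model and a deterministic polylogarithmic weight. They do not cover weights tuned from the data. Within this setting, $a_N$ can be raised from the Hannan–Quinn threshold to any $o(\log^2N)$ rate while the selected equation remains asymptotically the most probable one under a fixed prior. At $\log^2N$, this fails for an open set of libraries.
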